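\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\E}{\mathbb{E}}

\title{The worst linear binary extractor of given dimension and minimum distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far from uniform the output of a linear binary extractor can be if its input bits are IID with bias $\eps/2$ and only the dimension $k$ and the minimum distance $d\ge3$ of its code are known. Let $t=\lfloor(d-1)/2\rfloor$ and let $\Phi$ be the standard normal distribution function. For fixed $d$ and $k\to\infty$, the largest total variation distance over codes of all lengths is $\Phi(\eps\sqrt k-\sqrt{2t\ln k})+o(1)$, and BCH codes attain it. As $\eps\to0$, the minimum distance guarantees $(4+o(1))\,t\eps^{-2}\ln(1/\eps)$ nearly uniform output bits if $d=\eps^{-o(1)}$, and between one and two times that number for arbitrary $d$. Lacharme's bound guarantees about $d\log_2(1/\eps)$ bits. For min-entropy, as $\eps\to0$ and for every $d\ge3$, we reduce the corresponding question to finding the least redundancy of linear codes of distance $d$.
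\end{abstract}

\section{Introduction}

The raw bits of a physical random number generator are usually biased and must be processed before use. A cheap method with a fixed output rate is to multiply each block $X$ of $n$ bits by a binary $k\times n$ matrix $G$ of rank $k$. Throughout this work the bits are IID with $P(X_i=0)=(1+\eps)/2$, where $0<\eps<1$, and the output is $Y=GX$.

Lacharme \cite{Lac08} proved that $P(Y=y)\le2^{-k}+\eps^d$ if the code generated by $G$ has minimum distance $d$. Meneghetti, Sala and Tomasi \cite{MST14,TMS17} bounded the total variation distance (TVD) of $Y$ from uniform by means of the whole weight distribution; see also \cite{ZB12}. More recently the weight distribution has given the exact min-entropy \cite{GV24} and the exact $L^2$ distance \cite{SSG25}.

The weight distribution is often unknown, and one then has to fall back on $k$ and $d$. This is done in \cite{MST14} by giving weight $d$ to every nonzero codeword, which yields $2\,\TVD\le2^k\eps^d$ and serves there as the worst case. It is the worst case for the bound, but it is almost the best case for the extractor. A code whose nonzero words all have weight $d$ has $\TVD=(1-2^{-k})\eps^d$, while any code with a word of weight $d$ has $\TVD\ge\eps^d/2$. So we ask which extractor really is the worst, and how many output bits a given minimum distance can guarantee.

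\begin{defn}\label{def:K}
Let $\Delta(k,d,\eps)$ be the supremum of the TVD of $Y$ over binary linear codes of any length, with dimension $k$ and minimum distance at least $d$. Fix $0<\eta<1$. Let $K_{\rm TV}(d,\eps)$ be the largest $K$ such that every code of dimension $k\le K$ and minimum distance at least $d$ gives $\TVD\le\eta$. Define $K_{\rm Sh}$ and $K_{\min}$ likewise by the conditions $H(Y)\ge k-\eta$ and $H_{\min}(Y)\ge k-\eta$, with entropies in bits.
\end{defn}

Lacharme's bound shows that $K_{\min}$ and $K_{\rm TV}$ are at least about $d\log_2(1/\eps)$, and the $L^2$ bound doubles this for $K_{\rm TV}$. An elementary count on an information set already raises the latter to the order $d/\eps^2$. The true order is larger still.

Our main results assume $d\ge3$ and use $t=\lfloor(d-1)/2\rfloor$. Theorem \ref{thm:main} bounds the output distance of every code in terms of $k$ and $t$ alone. Theorem \ref{thm:worst} deduces that, for fixed $d$ and $k\to\infty$,
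\[
\Delta(k,d,\eps)=\Phi\bigl(\eps\sqrt k-\sqrt{2t\ln k}\bigr)+o(1),
\]
and it finds $\Delta$ up to a factor depending only on $d$ when $k\eps^2\le1$. Theorems \ref{thm:K} and \ref{thm:min} give
\[
K_{\rm TV}\sim K_{\rm Sh}\sim\frac{4t\ln(1/\eps)}{\eps^2},\qquad K_{\min}\sim\frac{t\ln(1/\eps)}{\eps}
\]
when $\eps\to0$ and $d=\eps^{-o(1)}$. For arbitrary $d$ these formulas are asymptotic lower bounds, and they are correct within a factor $2$. Theorem \ref{thm:min} also shows that for $K_{\min}$ this factor is exactly the gap between the Hamming and Gilbert--Varshamov bounds at high rate.

The closest work that we know of concerns the smoothing of a code with prescribed dual distance, which is the same problem stated for the kernel of $G$. Debris-Alazard, Ducas, Resch and Tillich \cite{DDRT22} combine Parseval's identity, linear programming bounds and truncation of the noise. Related bounds are in \cite{Baz14,PB23}, and \cite{KH26} studies the decoding thresholds guaranteed by a relative distance. In those results the length is a parameter, whereas here it is arbitrary. Our counting argument is a variant of Johnson's \cite{Joh62}. Low-weight words in a code of given dimension are counted in \cite{BP18}, without a minimum distance hypothesis.

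\section{A length-free bound on the total variation distance}

From now on $d\ge3$, and $\C$ is an $[n,k]$ code with generator matrix $G$ and minimum distance at least $d$. We write $|v|$ for the Hamming weight, $A_w$ for the number of codewords of weight $w$, and $W(\theta)=\sum_wA_w\theta^w$. Norms are taken with respect to the uniform probability measure. With $f(y)=2^kP(Y=y)$ we have $\TVD=\frac12\|f-1\|_1$ and
\begin{equation}\label{eq:fourier}
f(Gx)=\sum_{c\in\C}\eps^{|c|}(-1)^{c\cdot x}.
\end{equation}
The following consequences of \eqref{eq:fourier} are known \cite{GV24,SSG25}.

\begin{thm}[Gruji\'c--Verbauwhede; Sk\'orski--Soto--G\"unl\"u]\label{thm:known}
We have $\max f=f(0)=W(\eps)$ and $\|f-1\|_2^2=W(\eps^2)-1$.
\end{thm}

Independent bits with unequal biases, each at most $\eps/2$, can be obtained by adding independent noise to $X$. This adds independent noise to $Y$ and cannot increase any norm $\|f-1\|_\alpha$ with $\alpha\ge1$. Our upper bounds therefore hold for such sources too, and the TVD is nondecreasing in $\eps$.

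Row operations and column permutations do not affect the quantities we study. We thus assume $G=[I_k\mid B]$, so that the codewords are $(u,uB)$ with $u\in\F^k$.

\begin{lem}\label{lem:count}
For $w\ge t$ we have $A_0+\dots+A_w\le\sum_{j\le w-t}\binom kj$. For $0\le\theta\le1$,
\begin{equation}\label{eq:W}
W(\theta)-1\le\sum_{j=1}^k\binom kj\theta^{\max(d,\,j+t)}\le\theta^t(1+\theta)^k .
\end{equation}
\end{lem}

\begin{proof}
To a codeword $(u,uB)$ of weight at most $w$ assign the set $S$ of positions of the first $\min(|u|,w-t)$ ones of $u$. If $|S|<w-t$, then $S$ is the support of $u$ and determines the word. If $|S|=w-t$, the word has at most $t$ ones outside $S$. Two such words are at distance at most $2t<d$, so they coincide. This proves the first claim.

List the nonzero codewords and the nonzero vectors of $\F^k$ in order of increasing weight. If the $i$-th codeword has weight $w$ and the $i$-th vector has weight $j$, the first claim gives $j\le w-t$. Hence $w\ge\max(d,j+t)$, and \eqref{eq:W} follows.
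\end{proof}

We also need a version that weights the two parts of a codeword differently.

\begin{lem}\label{lem:weighted}
If $0\le\tau,\theta\le\kappa\le1$, then $\sum_{u\ne0}\tau^{|u|}\theta^{|uB|}\le2\kappa^t(1+\tau)^k$.
\end{lem}

\begin{proof}
The terms with $|uB|\ge t$ sum to at most $\kappa^t(1+\tau)^k$. For any other $u\ne0$ we have $|u|\ge d-|uB|>t-|uB|$, so we can turn $t-|uB|$ ones of $u$ into zeros. Call the result $u'$. The term of $u$ is at most $\kappa^t\tau^{|u'|}$. Since $(u',0)$ is at distance $t$ from the codeword $(u,uB)$, the map $u\mapsto u'$ is injective. These terms therefore also sum to at most $\kappa^t(1+\tau)^k$.
\end{proof}

Theorem \ref{thm:known} and Lemma \ref{lem:count} give $2\,\TVD\le\eps^t(1+\eps^2)^{k/2}$. This is useful up to $k\approx2t\eps^{-2}\ln(1/\eps)$, which is half of the correct range. To reach the rest we must go below the $L^2$ norm. Put
\[
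\varphi(\alpha)=\frac{(1+\eps)^\alpha+(1-\eps)^\alpha}{2},\qquad
\Lambda_m=\sum_{i=1}^m\ln\bigl(1+\eps(-1)^{X_i}\bigr).
\]

\begin{thm}\label{thm:main}
For every $1<\alpha<2$,
\begin{equation}\label{eq:alpha}
\|f-1\|_\alpha^\alpha\le2\,(2\eps^2)^{(\alpha-1)t}\,\varphi(\alpha)^k .
\end{equation}
For every real $\gamma$, if $N$ is a standard normal variable independent of $X$, then
\begin{equation}\label{eq:spectrum}
\TVD\le P\bigl(\Lambda_k+2\sqrt t\,N>\gamma\bigr)+\tfrac12\,e^{(\gamma+t)/2}\eps^t .
\end{equation}
\end{thm}

\begin{proof}
Write $Y=(X_1,\dots,X_k)^T+Z$ with $Z=B(X_{k+1},\dots,X_n)^T$. The first summand is independent of $Z$ and has density $g(x)=\prod_{i\le k}(1+\eps(-1)^{x_i})$. For $h:\F^k\to\mathbb{C}$ with Fourier coefficients $\hat h(u)$, define
\[
(Th)(y)=\E\,h(y+Z)-\hat h(0).
\]
Since $\E(-1)^{u\cdot Z}=\eps^{|uB|}$, we have
\[
Tg=f-1,\qquad \|Th\|_1\le2\|h\|_1,\qquad \|Th\|_2^2=\sum_{u\ne0}|\hat h(u)|^2\eps^{2|uB|}.
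\]

We first estimate $T$ on the complex powers of $g$. We claim that, for $z=a+is$ with $0\le a\le1$,
\begin{equation}\label{eq:power}
\|Tg^z\|_2\le\sqrt2\,\varphi(2a)^{k/2}\,\eps^te^{ts^2}.
\end{equation}
Let $\kappa=\eps^2(1+2s^2)$. As $\kappa\le\eps^2e^{2s^2}$, it suffices to show $\|Tg^z\|_2^2\le2\kappa^t\varphi(2a)^k$. If $\kappa\ge1$ this follows from $\|Tg^z\|_2^2\le\|g^z\|_2^2=\varphi(2a)^k$. So assume $\kappa<1$.

Define $\lambda$ by $\tanh\lambda=\eps$. Then $(1\pm\eps)^z=p\pm q$, where
\[
p=(1-\eps^2)^{z/2}\cosh\lambda z,\quad q=(1-\eps^2)^{z/2}\sinh\lambda z,\quad |p|^2+|q|^2=\varphi(2a).
\]
Put $\omega=\sinh^2\lambda-\sinh^2\lambda a+\sin^2\lambda s\ge0$. Using $|\sin\lambda s|\le|s|\sinh\lambda$, we get
\begin{align*}
|\cosh\lambda z|^2+\omega&=\cosh^2\lambda,\\
|\sinh\lambda z|^2+\omega&=\sinh^2\lambda+2\sin^2\lambda s\le\kappa\cosh^2\lambda .
\end{align*}
Because $\kappa<1$, it follows that $|q|^2\le\kappa|p|^2$, and in particular $p\ne0$. The Fourier coefficient of $g^z$ at $u$ is $p^{k-|u|}q^{|u|}$. Lemma \ref{lem:weighted} with $\tau=|q/p|^2$ and $\theta=\eps^2$ now gives
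\[
\|Tg^z\|_2^2\le2\kappa^t|p|^{2k}(1+\tau)^k=2\kappa^t\varphi(2a)^k,
\]
which proves \eqref{eq:power}.

To obtain \eqref{eq:alpha}, consider $F(z)=e^{t(z-1)^2}Tg^z$. It is analytic and bounded on the strip $\alpha/2\le\operatorname{Re}z\le\alpha$, and $F(1)=f-1$. On the two edges,
\begin{align*}
\|F(\alpha/2+is)\|_2&\le M_2:=\sqrt2\,\varphi(\alpha)^{k/2}\eps^te^{t(1-\alpha/2)^2},\\
\|F(\alpha+is)\|_1&\le M_1:=2\varphi(\alpha)^ke^{t(\alpha-1)^2}.
\end{align*}
For $\vartheta=2(\alpha-1)/\alpha$ we have both $1=\vartheta\alpha/2+(1-\vartheta)\alpha$ and $1/\alpha=\vartheta/2+(1-\vartheta)$. The three-lines theorem for $L^p$ norms \cite{Ste56} then gives $\|F(1)\|_\alpha\le M_2^\vartheta M_1^{1-\vartheta}$. Hence
\[
\|f-1\|_\alpha^\alpha\le M_2^{2(\alpha-1)}M_1^{2-\alpha}
=2\varphi(\alpha)^k\Bigl(\eps^2e^{\alpha(2-\alpha)/2}\Bigr)^{(\alpha-1)t},
\]
and $e^{\alpha(2-\alpha)/2}\le\sqrt e<2$.

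To obtain \eqref{eq:spectrum}, we truncate $g$, as is usual for random hash functions \cite{Hay13}, but with a smooth cutoff. Let $\sigma=2\sqrt t$ and
\[
g_1=g\cdot\Phi\bigl((\gamma-\ln g)/\sigma\bigr),\qquad g_2=g-g_1 .
\]
Then $\frac12\|Tg_2\|_1\le\|g_2\|_1=P(\Lambda_k+\sigma N>\gamma)$. For $\operatorname{Re}\zeta>0$ we have
\[
\int_{\mathbb R}e^{\zeta x}\Phi(-x/\sigma)\,dx=e^{\sigma^2\zeta^2/2}/\zeta .
\]
Fourier inversion along $\zeta=\frac12-is$, evaluated at $x=\ln g-\gamma$, yields
\[
g_1=\frac1{2\pi}\int_{\mathbb R}\frac{e^{2t\zeta^2+\gamma\zeta}}{\zeta}\,g^{1/2+is}\,ds .
\]
We apply $T$ and use \eqref{eq:power}, together with $\varphi(1)=1$ and $|\zeta|\ge\frac12$:
\[
\|Tg_1\|_1\le\|Tg_1\|_2\le\frac{\sqrt2}{\pi}\,e^{(\gamma+t)/2}\eps^t\int_{\mathbb R}e^{-ts^2}ds\le e^{(\gamma+t)/2}\eps^t .
\]
Adding the two contributions proves \eqref{eq:spectrum}.
\end{proof}

The gain over the usual bounds in $k$ and $d$ is already visible for the two Reed--Muller codes examined in \cite{MST14}. The table gives rounded upper bounds on $2\,\TVD$ at $\eps=0.1$. Its last column uses Theorem \ref{thm:known} and the first inequality in \eqref{eq:W}.
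\[
\begin{array}{c|ccc}
[n,k,d]&2^k\eps^d&2^{k/2}\eps^d&\text{Lemma \ref{lem:count}}\\\hline
{[16,11,4]}&0.20&4.5\cdot10^{-3}&1.5\cdot10^{-3}\\
{[256,163,16]}&1.2\cdot10^{33}&3.4\cdot10^{8}&1.5\cdot10^{-9}
\end{array}
\]

\section{The worst total variation distance}

Bad extractors come from codes with little redundancy.

\begin{defn}
Let $\rho(m,d)$ be the least redundancy of a binary linear code of length $m$ and minimum distance at least $d$.
\end{defn}

By shortening, $\rho(m,d)$ is nondecreasing in $m$. Moreover, if $k+\rho(m,d)\le m$, there is a code of dimension $k$, redundancy $\rho(m,d)$ and distance at least $d$. We recall three classical estimates \cite{MS77}.

\begin{thm}[Hamming; Gilbert--Varshamov; BCH]\label{thm:classical}
For $m\ge d$,
\[
t\log_2\frac mt\le\rho(m,d)\le2t\log_2\frac{em}{2t}+1,
\]
and $\rho(m,d)\le t\lceil\log_2(m+1)\rceil+1$. The last bound comes from shortened BCH codes, extended by a parity bit when $d$ is even.
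\end{thm}

The next lemma is the standard information-spectrum converse.

\begin{lem}\label{lem:converse}
If $\C$ has redundancy $r=n-k$, then for every $b>0$
\[
\TVD\ge P(\Lambda_n>r\ln2+b)-e^{-b}.
\]
\end{lem}

\begin{proof}
The set of $x$ with $2^nP(X=x)>2^re^b$ has at most $2^ke^{-b}$ elements. Its image under $G$ has uniform measure at most $e^{-b}$, and it contains $Y$ with probability at least $P(\Lambda_n>r\ln2+b)$.
\end{proof}

As $\eps\to0$, each summand of $\Lambda_m$ is $O(\eps)$, with mean $\eps^2/2+O(\eps^4)$ and variance $\eps^2+O(\eps^4)$.

\begin{thm}\label{thm:worst}
Fix $d\ge3$.
\begin{enumerate}
\item As $k\to\infty$, uniformly in $0<\eps<1$,
\[
\Delta(k,d,\eps)=\Phi\bigl(\eps\sqrt k-\sqrt{2t\ln k}\bigr)+o(1).
\]
The same formula gives the TVD of any sequence of codes with distance at least $d$ and redundancy $t\log_2k+O(1)$, such as shortened BCH codes.
\item There is $c_d>0$ such that, whenever $k\eps^2\le1$,
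\[
c_d\,k^{(d-t)/2}\eps^d\le\Delta(k,d,\eps)\le k^{(d-t)/2}\eps^d .
\]
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, fix a real $x$ and put $\beta=\sqrt{2t\ln k}+x$ and $\eps=\beta/\sqrt k$. If $m=k+O(\ln k)$, then $\Lambda_m$ has mean $\beta^2/2+o(1)$ and variance $\beta^2+o(1)$. Its summands are $o(\beta)$, so the central limit theorem applies. Since $t\ln k=\beta^2/2-x\beta+x^2/2$, we obtain
\begin{equation}\label{eq:clt}
P\bigl(\Lambda_m>t\ln k+o(\beta)\bigr)\to\Phi(x).
\end{equation}
Adding $2\sqrt tN$ to $\Lambda_m$ does not change this limit. In \eqref{eq:spectrum} choose
\[
\gamma=t\ln(1/\eps^2)-t-\sqrt\beta=t\ln k+o(\beta).
\]
The second term is then $\frac12e^{-\sqrt\beta/2}$, so $\Delta\le\Phi(x)+o(1)$.

For a code of redundancy $t\log_2k+O(1)$, Lemma \ref{lem:converse} with $b=\sqrt\beta$ and \eqref{eq:clt} give $\TVD\ge\Phi(x)-o(1)$. Both the TVD and $\Delta$ are monotone in $\eps$ and take values in $[0,1]$, and $\Phi$ is a continuous distribution function. Hence the convergence is uniform.

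For the second part, insert $\binom kj\le k^j/j!$ in \eqref{eq:W}. For $0\le\theta\le1$ this gives
\begin{equation}\label{eq:small}
W(\theta)-1\le\bigl(e^{\max(1,k\theta)}-1\bigr)k^{d-t}\theta^d .
\end{equation}
With $\theta=\eps^2$, Theorem \ref{thm:known} gives the upper bound. Any code with a word of weight $d$ has $\TVD\ge\eps^d/2$, so for the lower bound we may assume that $k$ is large in terms of $d$.

We construct a code with $A_d=\Omega_d(k^{d-t})$. Take a shortened extended BCH code of dimension $k$, distance at least $2t+2$ and redundancy $r$, with $2^r=O_d(k^t)$. The $M=\binom n{t+1}$ vectors of weight $t+1$ fall into $2^r$ cosets. By Cauchy--Schwarz, at least $M^2/2^r-M=\Omega_d(k^{t+2})$ ordered pairs of distinct vectors share a coset. The sum of such a pair is a codeword of weight exactly $2t+2$, and each codeword arises at most $2^{2t+2}$ times. This settles the case $d=2t+2$. If $d=2t+1$, we puncture a coordinate that lies in the support of at least a fraction $1/n$ of these words.

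For the resulting code $\|f-1\|_2^2\ge A_d\eps^{2d}$. Apply Bonami's $(2,4)$ hypercontractive inequality \cite{OD14} to \eqref{eq:fourier}, and then use \eqref{eq:small}:
\[
\|f-1\|_4^2\le W(3\eps^2)-1\le20\cdot3^dk^{d-t}\eps^{2d}.
\]
H\"older's inequality now gives
\[
\|f-1\|_1\ge\frac{\|f-1\|_2^3}{\|f-1\|_4^2}=\Omega_d\bigl(k^{(d-t)/2}\eps^d\bigr).\qedhere
\]
\end{proof}

Thus, for fixed $d$ and $k\eps^2\le1$, the factor $2^k$ in the worst-case bound of \cite{MST14} can be replaced by a constant times $k^{(\lfloor d/2\rfloor+1)/2}$, and by nothing of smaller order.

\section{The worst output entropy}

The entropy rates used in \cite{MST14} are $H(Y)/k$ and $H_{\min}(Y)/k$. Both can now be bounded from $k$ and $d$ alone.

\begin{cor}\label{cor:entropy}
For every $1<\alpha<2$,
\begin{align*}
H_{\min}(Y)&\ge k-\log_2\bigl(1+\eps^t(1+\eps)^k\bigr),\\
H(Y)&\ge k-\frac{\alpha}{\alpha-1}\log_2\Bigl(1+\bigl[2(2\eps^2)^{(\alpha-1)t}\varphi(\alpha)^k\bigr]^{1/\alpha}\Bigr).
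\end{align*}
\end{cor}

\begin{proof}
The first bound follows from $k-H_{\min}(Y)=\log_2W(\eps)$ and \eqref{eq:W}. For the second, $H(Y)$ is at least the R\'enyi entropy of order $\alpha$, which equals $k-\frac{\alpha}{\alpha-1}\log_2\|f\|_\alpha$. Now use $\|f\|_\alpha\le1+\|f-1\|_\alpha$ and \eqref{eq:alpha}.
\end{proof}

In the rest of this section $\eta$ is fixed and $\ell=\ln(1/\eps)$. Asymptotic notation refers to $\eps\to0$ and is uniform in $d\ge3$ unless a condition on $d$ is stated. Note that $2t<d\le4t$.

\begin{thm}\label{thm:K}
If $K$ is either $K_{\rm TV}(d,\eps)$ or $K_{\rm Sh}(d,\eps)$, then
\[
(4-o(1))\frac{t\ell}{\eps^2}\le K\le(8+o(1))\frac{t\ell}{\eps^2}.
\]
If $\ln d=o(\ell)$, then $K=(4+o(1))\,t\ell/\eps^2$.
\end{thm}

\begin{proof}
Fix $0<\xi<1$, put $\alpha=1+\xi$, and let $k\le4(1-\xi)t\ell/\eps^2$. We have $\ln\varphi(\alpha)=\alpha\xi\eps^2/2+O(\eps^4)$. The logarithm of the right side of \eqref{eq:alpha} is therefore at most
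\[
\ln2-2\xi t\ell+2\xi(1-\xi^2)t\ell+o(t\ell)=\ln2-(2\xi^3-o(1))\,t\ell .
\]
This tends to $-\infty$. So the TVD tends to $0$, and by Corollary \ref{cor:entropy} so does $k-H(Y)$. Since $\xi$ is arbitrary, the lower bound follows.

For the upper bound, fix $c>8$ and put $k=\lceil ct\ell/\eps^2\rceil$ and $r=\rho(2k,d)$. The Gilbert--Varshamov bound gives $r\ln2\le(4+o(1))t\ell$. In particular $r=o(k)$, so there is a code of dimension $k$, length $n=k+r$ and distance at least $d$. The variable $\Lambda_n$ has mean $(c/2+o(1))t\ell$ and variance $O(t\ell)$. Chebyshev's inequality and Lemma \ref{lem:converse} with $b=\sqrt\ell$ show that $\TVD\to1$. By Pinsker's inequality we then also have $k-H(Y)>1$ for small $\eps$. Hence $K<k$.

If $\ln d=o(\ell)$, the BCH bound gives $r\ln2\le(2+o(1))t\ell$, and the same argument works for every $c>4$.
\end{proof}

For min-entropy we can say more. A code with little redundancy is a bad extractor. Conversely, we show that any bad extractor can be turned into a code with little redundancy, whatever the size of $d$.

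For a coset $Q$ of $\C$ put $W_Q=\sum_{v\in Q}\eps^{|v|}$, and let $\psi(y)=W_{y+\C}/W(\eps)$. We need the second Griffiths inequality \cite{KS68}, and we include Ginibre's proof \cite{Gin70} in our notation.

\begin{lem}[Griffiths--Kelly--Sherman]\label{lem:gks}
For all $y,y'\in\F^n$ we have $\psi(y)\le1$ and $\psi(y+y')\ge\psi(y)\psi(y')$.
\end{lem}

\begin{proof}
Write $\chi_y(x)=(-1)^{y\cdot x}$. The indicator of $Gx=0$ equals $2^{-k}\sum_{c\in\C}\chi_c(x)$. Therefore $\psi(y)=\E[\chi_y(X)\mid GX=0]\le1$.

Let $\mu$ be the law of $X$. Up to a positive factor, $\psi(y+y')-\psi(y)\psi(y')$ equals
\[
\sum_{v\in\ker G}\bigl(1-\chi_{y'}(v)\bigr)\sum_{x\in\ker G}\mu(x)\mu(x+v)\chi_{y+y'}(x).
\]
The product $4^n\mu(x)\mu(x+v)$ has the factor $1+\eps^2+2\eps(-1)^{x_i}$ where $v_i=0$, and the factor $1-\eps^2$ where $v_i=1$. As a function of $x$, it is thus a nonnegative combination of characters. The sum of a character over a subgroup is nonnegative, so every inner sum is nonnegative.
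\end{proof}

\begin{thm}\label{thm:min}
Let $m_-=\lceil d/(\eps\ell)\rceil$ and $m_+=\lceil d\ell^2/\eps\rceil$. Then
\begin{equation}\label{eq:packing}
(1-o(1))\,\rho(m_-,d)\le K_{\min}(d,\eps)\log_2(1+\eps)\le(1+o(1))\,\rho(m_+,d).
\end{equation}
In particular, $(1-o(1))t\ell/\eps\le K_{\min}\le(2+o(1))t\ell/\eps$. If $\ln d=o(\ell)$, then $K_{\min}=(1+o(1))t\ell/\eps$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:classical}, both numbers $\rho(m_\pm,d)\ln2$ lie between $(1-o(1))t\ell$ and $(2+o(1))t\ell$. They equal $(1+o(1))t\ell$ if $\ln d=o(\ell)$. So it suffices to prove \eqref{eq:packing}.

For the upper bound, let $r=\rho(m_+,d)$ and $k=\lceil(r+1)/\log_2(1+\eps)\rceil$. Then $k+r=O(d\ell/\eps)$, which is at most $m_+$ for small $\eps$. Hence there is a $[k+r,k]$ code of distance at least $d$. For this code
\[
W(\eps)=2^kP(Y=0)\ge2^kP(X=0)=2^{-r}(1+\eps)^{k+r}\ge2>2^\eta .
\]
So $K_{\min}\le k-1$, as required.

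For the lower bound, let $k=K_{\min}+1$. There is a code $\C$ of dimension $k$ and distance at least $d$ with $W(\eps)>2^\eta$. By the upper bound, $k\le2d\ell/\eps$ for small $\eps$. We find a large set of coordinates on which the vectors of weight less than $d$ meet few cosets of $\C$. We then hash those cosets.

\emph{Choice of coordinates.} Draw $c=(u,uB)\in\C$ with probability $\eps^{|c|}/W(\eps)$, and let $\pi_i=P(c_i=1)$. For the $i$-th unit vector $\mathbf e_i$, Lemma \ref{lem:gks} gives
\begin{equation}\label{eq:pi}
1\ge\psi(\mathbf e_i)=\eps(1-\pi_i)+\pi_i/\eps\ge\pi_i/\eps .
\end{equation}
The word $c$ is nonzero with probability at least $\eta'=1-2^{-\eta}$. The number of $u$ with $|u|\le d/2$ is at most $(4e\ell/\eps)^{d/2}$, and each nonzero word has probability at most $\eps^d$. Hence
\[
P(0<|u|\le d/2)\le(4e\ell\eps)^{d/2}=o(1),
\]
and so $\sum_{i\le k}\pi_i=\E|u|\ge(\eta'/2-o(1))d$.

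Let $S=\{i\le k:\pi_i\ge\eps/\ell^2\}$. The indices outside $S$ contribute at most $2d/\ell$ to this sum. By \eqref{eq:pi}, each index in $S$ contributes at most $\eps$. Therefore $|S|\ge(\eta'/2-o(1))d/\eps$, which is at least $m_-$ for small $\eps$.

\emph{Counting cosets.} Let $\mathcal Q$ be the set of cosets $y+\C$ with $y$ supported in $S$ and $|y|<d$. For $i\in S$ we have $\psi(\mathbf e_i)\ge\ell^{-2}$. Lemma \ref{lem:gks} and $W(\eps)\ge1$ then give $W_Q\ge\ell^{-2d}$ for every $Q\in\mathcal Q$.

Write $v=(v',v'')$, where $v'$ consists of the first $k$ coordinates. On each coset $Q$ the map $v\mapsto v'$ is a bijection onto $\F^k$. Thus the numbers $\eps^{|v'|}/(1+\eps)^k$ form a probability distribution on $Q$. For $\xi>0$, Jensen's inequality gives
\[
W_Q^{1+\xi}\le(1+\eps)^{k\xi}\sum_{v\in Q}\eps^{|v'|}\eps^{(1+\xi)|v''|}.
\]
If $v\in Q\in\mathcal Q$, then $v''$ lies in the row space of $B$. This space has dimension at most $k$. By projection onto an information set, its weight enumerator at any $\theta\in[0,1]$ is at most $(1+\theta)^k$. Summing over the disjoint cosets in $\mathcal Q$, we obtain
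\[
|\mathcal Q|\,\ell^{-2d(1+\xi)}\le(1+\eps)^{k(1+\xi)}\bigl(1+\eps^{1+\xi}\bigr)^k .
\]
Take $\xi=\ell^{-1/2}$, so that both $\xi$ and $\eps^\xi$ tend to $0$. Then
\begin{equation}\label{eq:Q}
\log_2|\mathcal Q|\le(1+o(1))\,k\log_2(1+\eps)+O(d\ln\ell).
\end{equation}

\emph{Hashing.} Let $r=\lceil\log_2|\mathcal Q|\rceil$. A uniformly random linear map $L:\F^n/\C\to\F^r$ vanishes on a given nonzero coset with probability $2^{-r}$. Since $(|\mathcal Q|-1)2^{-r}<1$, some $L$ is nonzero on every nonzero coset in $\mathcal Q$. For this $L$ consider the code
\[
\{y\in\F^S:\ L(y+\C)=0\}.
\]
It has length $|S|$ and redundancy at most $r$. If $y\in\F^S$ and $0<|y|<d$, then $y\notin\C$, so $y+\C$ is a nonzero coset in $\mathcal Q$ and $L(y+\C)\ne0$. The code therefore has distance at least $d$, and $\rho(m_-,d)\le r$.

Finally, $\rho(m_-,d)=\Omega(d\ell)$. The term $O(d\ln\ell)$ in \eqref{eq:Q} is negligible in comparison, and the lower bound in \eqref{eq:packing} follows.
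\end{proof}

Both lengths in \eqref{eq:packing} are of the form $d\eps^{-1+o(1)}$, and every large ratio $m/d$ occurs as $m_-/d$ for some small $\eps$. Hence
\[
\limsup_{\eps\to0}\ \sup_{d\ge3}\frac{\eps\,K_{\min}(d,\eps)}{t\ln(1/\eps)}
=\lim_{R\to\infty}\ \sup_{d\ge3,\ m\ge Rd}\frac{\rho(m,d)}{t\log_2(m/d)} .
\]
The constant $2$ in Theorem \ref{thm:min} can thus be lowered if and only if binary linear codes beat the leading constant of the Gilbert--Varshamov bound, uniformly in $d$, as $m/d\to\infty$.

\section{Conclusions}

For small bias, the minimum distance of a code guarantees far more than Lacharme's bound suggests. It certifies on the order of $d\eps^{-2}\ln(1/\eps)$ output bits in total variation and Shannon entropy, and on the order of $d\eps^{-1}\ln(1/\eps)$ in min-entropy, whatever the length of the code. For fixed $d\ge3$ the asymptotically worst extractors are the BCH codes, and their transition from uniform to non-uniform output has a Gaussian shape. For min-entropy, codes of least redundancy are the worst to first order for every $d\ge3$, in the sense of \eqref{eq:packing}.

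Two points are not settled here. When $d$ is at least a fixed power of $1/\eps$, we determine $K_{\rm TV}$ and $K_{\rm Sh}$ only within a factor $2$, and we do not know whether they satisfy an analogue of \eqref{eq:packing}. For fixed $d$, between the range $k\eps^2\le1$ and the transition, Theorem \ref{thm:main} shows that $\Delta$ tends to zero, but we have not determined its exact order.

\begin{thebibliography}{DDRT22}

\bibitem[Baz14]{Baz14} L. Bazzi, \emph{Weight distribution of cosets of small codes with good dual properties}, arXiv:1408.5681.

\bibitem[BP18]{BP18} J. Briggs and W. Pegden, \emph{Extremal collections of $k$-uniform vectors}, preprint, 2018.

\bibitem[DDRT22]{DDRT22} T. Debris-Alazard, L. Ducas, N. Resch and J.-P. Tillich, \emph{Smoothing codes and lattices: systematic study and new bounds}, arXiv:2205.10552.

\bibitem[Gin70]{Gin70} J. Ginibre, \emph{General formulation of Griffiths' inequalities}, Comm. Math. Phys. 16 (1970), 310--328.

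\bibitem[GV24]{GV24} M. Gruji\'c and I. Verbauwhede, \emph{Optimizing linear correctors: a tight output min-entropy bound and selection technique}, IEEE Trans. Inf. Forensics Security 19 (2024), 586--600.

\bibitem[Hay13]{Hay13} M. Hayashi, \emph{Tight exponential analysis of universally composable privacy amplification and its applications}, IEEE Trans. Inf. Theory 59 (2013), 7728--7746.

\bibitem[Joh62]{Joh62} S. M. Johnson, \emph{A new upper bound for error-correcting codes}, IRE Trans. Inf. Theory 8 (1962), 203--207.

\bibitem[KH26]{KH26} D. Kougang-Yombi and J. H\k{a}z{\l}a, \emph{Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance}, arXiv:2604.02994.

\bibitem[KS68]{KS68} D. G. Kelly and S. Sherman, \emph{General Griffiths' inequalities on correlations in Ising ferromagnets}, J. Math. Phys. 9 (1968), 466--484.

\bibitem[Lac08]{Lac08} P. Lacharme, \emph{Post-processing functions for a biased physical random number generator}, Fast Software Encryption, LNCS 5086, 2008, 334--342.

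\bibitem[MS77]{MS77} F. J. MacWilliams and N. J. A. Sloane, \emph{The theory of error-correcting codes}, North-Holland, 1977.

\bibitem[MST14]{MST14} A. Meneghetti, M. Sala and A. Tomasi, \emph{A weight-distribution bound for entropy extractors using linear binary codes}, arXiv:1405.2820.

\bibitem[O'D14]{OD14} R. O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem[PB23]{PB23} M. Pathegama and A. Barg, \emph{Smoothing of binary codes, uniform distributions, and applications}, arXiv:2308.11009.

\bibitem[SSG25]{SSG25} M. Sk\'orski, F.-J. Soto and O. G\"unl\"u, \emph{Exact bias of linear TRNG correctors: spectral approach}, arXiv:2509.26393.

\bibitem[Ste56]{Ste56} E. M. Stein, \emph{Interpolation of linear operators}, Trans. Amer. Math. Soc. 83 (1956), 482--492.

\bibitem[TMS17]{TMS17} A. Tomasi, A. Meneghetti and M. Sala, \emph{Code generator matrices as RNG conditioners}, Finite Fields Appl. 47 (2017), 46--63.

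\bibitem[ZB12]{ZB12} H. Zhou and J. Bruck, \emph{Linear transformations for randomness extraction}, arXiv:1209.0732.

\end{thebibliography}

\end{document}
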